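# Predictive Enforcement in Many Neighborhoods: When the Greedy Policy Is Exactly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Che, Kim, and Mierendorff show that greedy use of crime data has no long-run value when one uncertain neighborhood competes with a known alternative. We study their model with any number of identical, independently changing neighborhoods that share one unit of enforcement, and find that the conclusion reverses. Start from the stationary prior, and call a policy *responsive* if it fully patrols any neighborhood whose probability of being crime-prone exceeds both one half and its long-run level. For all parameters, horizons, and discount rates, the greedy policy is exactly optimal among responsive policies. If crime-prone spells are sufficiently rare, in a sense given by an explicit inequality, it is optimal among all policies. The proof shows that the greedy value function is submodular in beliefs, and that this property in turn makes greed optimal.

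**Keywords:** Predictive policing, restless bandits, Poisson learning, myopic optimality, submodularity

## 1 Introduction

Predictive policing systems send officers to the places with the highest forecast crime. The officers then generate the data for the next forecast. Critics worry that this loop keeps the police from learning about the places they neglect (Lum and Isaac, 2016; Ensign et al., 2018).

Che, Kim, and Mierendorff (2024), henceforth CKM, give this worry a precise form. A neighborhood switches unobservably between a safe and a crime-prone state, and crimes are observed only through enforcement. The alternative use of the police has a known return. CKM solve this one-armed problem and show that a greedy policymaker, however well she predicts, does no better in the long run than one without data.

In a city, the alternative to one uncertain neighborhood is another. CKM leave this case open and suggest that index methods might help. The problem is a restless bandit, since unpatrolled neighborhoods keep changing. Index rules for restless bandits are generally not optimal, even asymptotically (Weber and Weiss, 1990).

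This paper studies the problem with $N$ identical, independent neighborhoods and one unit of enforcement. We obtain three findings, stated here for the stationary prior.

First, the greedy policy is exactly optimal among *responsive* policies, for every $N$, all parameters, and every nonincreasing weighting of time (Theorem 1). A responsive policy must fully patrol a neighborhood whose probability of being crime-prone exceeds both $1/2$ and its long-run level. It is otherwise unrestricted. It may, for instance, leave a neighborhood with probability $0.49$ to explore one with probability $0.01$. The exploration that CKM find valuable takes place entirely in this unrestricted range.

Second, when the crime-prone state is sufficiently rare, the greedy policy is optimal among all policies (Theorem 2). Its gain from data can be large: it can stop almost $N$ times as many crimes as a policy that uses none (Proposition 1).

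Third, with strategic offenders, neighborhoods need not have equal criminal opportunities. If opportunities are plentiful and the deterrence threshold is intermediate, there is an equilibrium in which offenders equalize crime rates and the greedy policy is a best response among responsive policies (Proposition 2).

One limitation should be stated plainly. We conjecture that responsiveness can always be dropped, but we prove this only under the condition of Theorem 2.

**Related Literature.** The model of each neighborhood is CKM's, which adds a changing state to the exponential bandit of Keller, Rady, and Cripps (2005). With fixed states, greedy optimality for identical two-type arms follows from index theory (Gittins, 1979; Banks and Sundaram, 1992). That theory does not apply to restless arms (Whittle, 1988; see Niño-Mora, 2023, for a survey).

The closest results concern channel sensing in discrete time. Ahmad et al. (2009) prove greedy optimality for any number of identical, positively correlated two-state arms when a pull reveals the state. When a pull can miss a good state, Zhao and Krishnamachari (2008) and Liu, Zhao, and Krishnamachari (2010) prove it for two arms under a bound on the miss probability. With period length $dt$, their bound is of order $dt^2$, whereas the miss probability in CKM's model is $1-\lambda\,dt$. Wang et al. (2012) and Ouyang and Teneketzis (2014) give other sufficient conditions. We know of no earlier exact solution with Poisson learning and several arms whose hidden states switch.

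Our proof borrows three ideas. Shifting in time the spell during which one arm leads comes from interchange proofs of the index theorem. The second-order test at ties is the classical test for singular controls (Kelley, Kopp, and Moyer, 1967), and it parallels CKM's binding single-crossing condition. Weber (1992) shows that the value of a classical bandit is submodular in the set of arms. We use submodularity in beliefs.

## 2 Preliminaries

### 2.1 Setup

There are $N\ge2$ neighborhoods. The state of each follows an independent Markov chain on $\{L,H\}$, moving from $L$ to $H$ at rate $\rho_L>0$ and back at rate $\rho_H>0$. Let $\alpha:=\rho_L+\rho_H$ and $\pi_0:=\rho_L/\alpha$. Crimes occur at rate $\lambda>0$ in state $H$ and never in state $L$.

A **policymaker (PM)** chooses enforcement levels $y_i\ge0$ with $\sum_i y_i\le1$, as a possibly randomized function of past detections. A crime in neighborhood $i$ is detected and stopped with probability $y_i$. The PM observes nothing else.

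**Prediction.** The states are independent under the prior and remain so given the data. Let $p_i$ be the posterior probability that neighborhood $i$ is in state $H$. It jumps to $1$ at a detection in $i$, and otherwise follows

$$\dot p_i=h(p_i)-\lambda y_i\,p_i(1-p_i),\qquad h(p):=\rho_L(1-p)-\rho_Hp. \tag{1}$$

Priors lie in $(0,1]^N$. The *stationary prior* is $(\pi_0,\dots,\pi_0)$.

**PM's payoff.** Let $w\ge0$ be bounded, nonincreasing, and integrable on $[0,\infty)$. The PM minimizes the $w$-weighted number of unstopped crimes. Equivalently, she maximizes

$$\mathbb E\int_0^\infty w(t)\,\lambda\sum_i y_i(t)p_i(t)\,dt. \tag{2}$$

The choice $w=e^{-rt}$ gives discounting, and $w=1_{[0,T]}$ gives a finite horizon.

### 2.2 Alternative enforcement regimes

**Non-predictive enforcement (NP):** The allocation does not depend on the data.

**Greedy predictive enforcement (GP):** The PM divides the whole budget equally among the *leaders*, the neighborhoods with the highest belief. Equal division keeps the leaders tied until a detection occurs.

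**Responsive enforcement:** Let $\bar p:=\max\{1/2,\pi_0\}$. A policy is responsive if $y_i=1$ whenever $p_i>\bar p$. By (1), a belief can rise above $\bar p$ only through a detection. So if at most one belief exceeds $\bar p$ initially, this remains true under any responsive policy. From such a prior, GP is responsive.

## 3 Exogenous Crime

### 3.1 Optimal Predictive Enforcement

**Theorem 1.** *Suppose at most one prior belief exceeds $\bar p$. For all $N,\lambda,\rho_L,\rho_H$, and $w$, GP maximizes (2) among responsive policies.*

*Proof.* See Appendix A. □

The same policy is thus optimal in this class for every horizon and discount rate, and hence also for the long-run average.

Under GP, a detection sends the entire budget to one neighborhood. The budget stays there until that belief falls to the second-highest one. We call this spell an *excursion*. Enforcement then spreads over the tied neighborhoods until the next detection.

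Why not explore a lower-ranked neighborhood? GP will search it anyway once the leaders fall to its level. An early search saves enforcement at that later date, but the information has decayed by then. The comparison therefore turns on whether the shadow price of enforcement can be expected to rise. If neighborhoods are substitutes, it cannot rise enough. Conversely, if greed is locally optimal at ties, neighborhoods are substitutes. The proof establishes both statements together, working backward in time.

The next result removes the restriction on policies when the crime-prone state is rare. Let $\kappa:=\lambda/\alpha$.

**Theorem 2.** *Suppose at most one prior belief exceeds $\pi_0$, and*

$$\pi_0\le\min\Big\{\frac16,\ \frac1{8\kappa(3+2\kappa)}\Big\}. \tag{3}$$

*For all $N$ and $w$, GP maximizes (2) among all policies.*

*Proof.* See Appendix B. □

### 3.2 Comparison with Benchmarks

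Start from the stationary prior. Every NP policy stops crimes at expected rate at most $\lambda\pi_0$. A PM who observed the states would stop them at rate $\lambda\pi^*$, where $\pi^*:=1-(1-\pi_0)^N$. Let $\lambda G_T$ be the average rate under GP on $[0,T]$.

**Proposition 1** (Payoff comparison)**.** *From the stationary prior, $G_T>\pi_0$ and*

$$0\le\pi^*-G_T\le N(N-1)\,\pi_0\sqrt{\frac{2\alpha+1/T}{\lambda}}.$$

*Proof.* Let $P:=\max_i p_i$, so that $G_T$ is the time average of $\mathbb EP$. The average belief has mean $\pi_0$, and $P$ exceeds it after a detection. Hence $G_T>\pi_0$.

Next, $\mathbb E[1-\prod_i(1-p_i)]=\pi^*$ and

$$0\le1-\prod_i(1-p_i)-P\le(N-1)P(1-P).$$

Let $F:=\sum_i(p_i-\pi_0)^2$. By (1) and the jumps at detections,

$$\frac{d}{dt}\mathbb EF=-2\alpha\,\mathbb EF+\lambda\,\mathbb E[P(1-P)^2]. \tag{4}$$

Since $\mathbb EF\le N\pi_0$, the time average of $\mathbb E[P(1-P)^2]$ is at most $N\pi_0(2\alpha+1/T)/\lambda$. Since $\mathbb EP\le N\pi_0$, the Cauchy–Schwarz inequality gives the bound. □

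Taking $\lambda$ large and then $\pi_0$ small satisfies (3) and brings $G_T/\pi_0$ arbitrarily close to $N$. The bound also shows that, as $\lambda\to\infty$ with other parameters fixed, no policy improves on GP by more than a vanishing fraction.

**Remark 1 (Comparison with a known alternative).** In CKM's Case 3, where prediction has long-run value, the optimal cutoff lies below $\pi_0$. Their optimal policy is therefore responsive, and it strictly beats GP. So responsiveness does not explain the reversal. The difference is that leaving an uncertain neighborhood for a known one interrupts learning, while leaving it for another uncertain neighborhood redirects learning.

## 4 Endogenous Crime and Deterrence

Now let criminal opportunities in neighborhood $i$ arrive at rate $\lambda_i$ in state $H$, and let each be taken with probability $x_i$. Switching rates remain common. Fix a horizon $T$, the weight $w=1_{[0,T]}$, and the stationary prior.

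Offenders observe neither the data nor the date. An offender in $i$ therefore expects to be caught with probability

$$e_i:=\frac1{\pi_0T}\,\mathbb E\int_0^Ty_ip_i\,dt.$$

As in CKM, offenders choose $x_i=1$ if $e_i<\bar y$ and $x_i=0$ if $e_i>\bar y$, and they are indifferent at the threshold $\bar y$. The PM takes $x$ as given.

**Proposition 2.** *Suppose $1/N<\bar y<\pi^*/(N\pi_0)$. There is $\lambda^*>0$, independent of $(\lambda_i)$, such that if $\min_i\lambda_i\ge\lambda^*$, then $x_i=\lambda^*/\lambda_i$ is a best response to GP. Against this $x$, GP is optimal among responsive policies, and among all policies if (3) holds at $\lambda=\lambda^*$.*

*Proof.* If $\lambda_ix_i=\lambda$ for all $i$, symmetry gives $e_i=G_T(\lambda)/(N\pi_0)$. The function $G_T$ is continuous in $\lambda$. Indeed, the contraction (5) below depends continuously on $\lambda$, and smooth weights approximate $1_{[0,T]}$ in $L^1$.

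By (4), $G_T\to\pi_0$ as $\lambda\to0$. By Proposition 1, $G_T\to\pi^*$ as $\lambda\to\infty$. So some $\lambda^*$ gives $e_i=\bar y$ for all $i$. Theorems 1 and 2 apply at that rate. □

In this equilibrium, total crime arrives at rate $N\pi_0\lambda^*$, however large the $\lambda_i$ are. Under NP, $\sum_ie_i\le1<N\bar y$, so some neighborhood is wholly undeterred. In CKM, the deterrence benefit of data requires a forward-looking PM. Here a greedy PM obtains a benefit.

## 5 Conclusion

The failure of greedy prediction depends on what the police would otherwise be doing. Against a known alternative, greed wastes the data. Among identical uncertain neighborhoods sharing one unit of enforcement, it is the best responsive policy, and the best policy outright when crime-prone spells are sufficiently rare.

We have not removed responsiveness outside (3). Nor have we treated budgets above one unit or neighborhoods with different switching rates.

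## A Proof of Theorem 1

The payoff (2) is continuous in $w\in L^1$, uniformly over policies. We may therefore assume that $w$ is smooth, nonincreasing, and zero after some date $T$.

Fix $\underline p>0$ below all prior beliefs, with $h(\underline p)>\lambda\underline p$. Beliefs then stay above $\underline p$ under every policy. Let $R$ be the set of $\mathbf p\in[\underline p,1]^N$ with at most one coordinate above $\bar p$. Let $S\subset R$ be the subset on which $p_1\ge\dots\ge p_N$.

Subscripts on functions denote partial derivatives. The state $\mathbf p^{+i}$ is $\mathbf p$ with $p_i$ replaced by $1$. Constants $C$ may depend on the parameters, $w$, and $\underline p$, but not on $(t,\mathbf p)$. Define

$$\mathcal If:=-f_t-\sum_ih(p_i)f_i,\qquad B^if:=\lambda p_i\big[f(\mathbf p^{+i})-f-(1-p_i)f_i\big].$$

Let $\mathcal Df$ be minus the derivative of $f$ along GP's no-detection path:

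$$\mathcal Df=\mathcal If+\lambda\sum_i y_ip_i(1-p_i)f_i,$$

where $y_i=1/k$ for each of the $k$ leaders and $y_i=0$ otherwise.

We use the following **comparison principle**, which follows from an integrating factor. Suppose $\mathcal Df+cf\ge-\eta$ along the path from $(t,\mathbf p)$ until a date, at most $T$, at which $f=0$. If $\eta\ge0$ is a function of time and $c\ge-C$ is bounded along the path, then $f(t,\mathbf p)\ge-C\int_t^T\eta$.

### A.1 The Greedy Value Function

Let $V(t,\mathbf p)$ be GP's payoff from date $t$ on. It is symmetric in $\mathbf p$ and vanishes for $t\ge T$.

**Lemma 1.** *$V$ is smooth on $[0,\infty)\times S$, up to the boundary, and is $C^2$ on $[0,\infty)\times R$.*

*Proof.* Let $\phi(u,\mathbf p)$ be the no-detection path from $\mathbf p\in S$, and let $P(u)$ be its first coordinate. After a detection at any leader, the sorted state is $\phi^{+1}$. Thus

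$$V(t,\mathbf p)=\int_0^\infty\lambda P(u)e^{-\lambda\int_0^uP}\big[w(t+u)+V(t+u,\phi(u,\mathbf p)^{+1})\big]du. \tag{5}$$

With $k$ leaders, their gap $\delta$ over the next belief satisfies $\dot\delta=-\alpha\delta-\lambda P(1-P)/k$. Since the next belief lies in $[\underline p,\bar p]$, this drift is negative and bounded away from zero. The successive merging times $u_1\le\dots\le u_{N-1}$ are therefore smooth functions on $S$, by the implicit function theorem. Between them, $\phi$ is a composition of smooth flows.

Split the integral at the merging times and differentiate. In $C^n$ norms weighted by $e^{\beta t}$, the linear part $\mathcal T$ of (5) satisfies

$$\|\mathcal Tf\|_n\le(C_n/\beta)\|f\|_n+C_n\|f\|_{n-1},$$

where the last term is absent for $n=0$. For large $\beta$, successive approximations converge in $C^n$. This proves smoothness on $S$.

By (5),

$$\mathcal DV=\lambda p_1\big[w+V(\mathbf p^{+1})-V\big]. \tag{6}$$

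The one-leader form of (6) extends by continuity to all of $S$. Comparing it with the $k$-leader form gives

$$V_1=\tfrac1k\textstyle\sum_{l\le k}V_l\quad\text{whenever }p_1=\dots=p_k.$$

We show by induction on $i$ that $f:=V_i-V_{i+1}$ vanishes on the face $\{p_i=p_{i+1}\}$. The last display and the induction hypothesis give $f=0$ when $p_1=\dots=p_{i+1}$. This settles $i=1$.

For $i\ge2$, at the remaining points of the face neither $i$ nor $i+1$ leads. Differentiating (6) gives $\mathcal Df+(\alpha+\lambda p_1)f=\lambda p_1f(\mathbf p^{+1})$. Both the path and the jump stay in the face. The comparison principle, applied to $\pm f$, and Gronwall's inequality give $f=0$.

Differentiating $V_i=V_{i+1}$ along the face shows that the second derivatives there are invariant under exchanging $i$ and $i+1$. Hence the symmetric extension is $C^2$. □

Define the shadow price of enforcement, the return to patrolling $i$, and their difference:

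$$\Phi:=\mathcal IV,\qquad\Delta^i:=\lambda wp_i+B^iV,\qquad D^i:=\Phi-\Delta^i.$$

Here $\Delta^i$ is defined whenever all other beliefs are at most $\bar p$. These functions are $C^1$ with Lipschitz gradients.

By (6), $D^i=0$ wherever $i$ leads. Its gradient therefore also vanishes there, including at ties. Consequently,

$$|D^i|\le C\big(\max_lp_l-p_i\big)^2. \tag{7}$$

Our goal is to prove $D^i\ge0$.

### A.2 Equations for the Derivatives

For a set $J$ of neighborhoods, let

$$\mathcal J^Jf:=\sum_{l\notin J}\lambda y_lp_l\big[f(\mathbf p^{+l})-f\big]+\sum_{l\in J}\lambda y_l\int_{p_l}^1\big[f|_{p_l=s}-f\big]ds.$$

**Lemma 2.** *At a point of $S$ with exactly $k$ leaders, at belief $p>\underline p$,*

$$\begin{aligned}
\mathcal DV_i&=-\alpha V_i+\lambda y_iw+\mathcal J^{\{i\}}V_i,\\
\mathcal DV_{ij}&=-2\alpha V_{ij}+\mathcal J^{\{i,j\}}V_{ij}+\Gamma_{ij}\qquad(i\ne j),\\
\mathcal DV_{ii}&=-[2\alpha+\lambda y_i(2-3p_i)]V_{ii}+\sum_{l\neq i}\lambda y_lp_l\big[V_{ii}(\mathbf p^{+l})-V_{ii}\big]+\Gamma_{ii}.
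\end{aligned}$$

*The terms $\Gamma_{ij}$ and $\Gamma_{ii}$ vanish unless $k\ge2$ and the indices are leaders. In that case $\Gamma_{ii}=g$ and $\Gamma_{ij}=-g/(k-1)$, where*

$$g=\frac{k-1}{k\lambda p(1-p)}\ \lim_{\delta\downarrow0}\frac{\mathcal DD^k|_{p_k=p-\delta}}{\delta}. \tag{8}$$

*Moreover, $0\le V_i\le\lambda w/\alpha$ on $R$.*

*Proof.* Near the point, put $\Gamma:=\mathcal IV-\frac1k\sum_{l\le k}\Delta^l=\frac1k\sum_{l\le k}D^l$. Both $\Gamma$ and its gradient vanish on $\{p_1=\dots=p_k\}$. For a function of one belief $x$,

$$\begin{aligned}
(Bf)'&=\lambda\int_x^1[f'(s)-f'(x)]\,ds-\lambda x(1-x)f'',\\
(Bf)''&=-\lambda(2-3x)f''-\lambda x(1-x)f'''.
\end{aligned}$$

Differentiating the definition of $\Gamma$ once and twice within $S$ gives the three equations.

The path keeps the leaders tied, and $V$ is symmetric and $C^2$. So the last two equations show that the matrix $(\Gamma_{ij})$ is invariant under permutations of the leaders. Differentiating $\nabla\Gamma=0$ along $\{p_1=\dots=p_k\}$ gives $\Gamma_{ij}=0$ for $j>k$, and $\sum_{l\le k}\Gamma_{il}=0$. The matrix therefore has the stated form.

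When only $p_k$ is lowered, by $\delta$, we have $D^k=k\Gamma=kg\delta^2/2+O(\delta^3)$. This expansion can be differentiated, by smoothness on $S$. Since $\mathcal D\delta=\lambda p(1-p)/(k-1)+\alpha\delta$, formula (8) follows.

Finally, both $f=V_i$ and $f=\lambda w/\alpha-V_i$ satisfy $\mathcal Df\ge-\alpha f+\mathcal J^{\{i\}}f$. Values of $f$ at other states enter with nonnegative coefficients. The comparison principle and Gronwall's inequality, applied to $\sup f^-$, give $f\ge0$. □

### A.3 The Main Inequality

Let $\varepsilon(t)$ be the supremum of $(V_{ii})^-$ and $(V_{ij})^+$, $i\ne j$, over all states in $R$ and all dates from $t$ on. Write $X\gtrsim Y$ for $X\ge Y-C\varepsilon(t)$. We will show that $\varepsilon\equiv0$.

Let $H:=\Phi+h(p_l)V_l$, where $l$ is any leader. Apply $\mathcal I$ to the definition of $\Delta^i$. Using $\mathcal IV_i=\Phi_i-\alpha V_i$ and $\alpha(1-x)-h(x)=\rho_H$, we get

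$$\mathcal I\Delta^i=-\frac{h(p_i)}{p_i}\Delta^i+\lambda p_i\big[-w'+H(\mathbf p^{+i})-\Phi-(1-p_i)\Phi_i+\rho_HV_i\big]. \tag{9}$$

Suppose neighborhood 1 leads, at belief $p$. Any $C^1$ function that is symmetric in the leaders satisfies $\mathcal Df=\mathcal If+\lambda p(1-p)f_1$. Hence (9) gives

$$\mathcal D\Phi+\Big(\lambda p+\frac{h(p)}p\Big)\Phi=\lambda p\big[-w'+H(\mathbf p^{+1})+\rho_HV_1\big]. \tag{10}$$

**Lemma 3.** *If the highest belief is $p$, then $\lambda pw\lesssim\Phi\lesssim\lambda w$.*

*Proof.* We have $\Phi-\lambda pw=\lambda p\int_p^1(1-s)V_{11}\,ds$. This gives the lower bound and settles the case $p=1$.

For $p<1$, put $Q:=\lambda w-\Phi$. The same identity gives $\lambda p\int_p^1V_{11}\,ds\gtrsim\lambda w-Q/(1-p)$. Since $H(\mathbf p^{+1})=\lambda w-\rho_HV_1(\mathbf p^{+1})$, equation (10) yields

$$\mathcal DQ+\Big(\lambda p+\frac{h(p)}p+\frac{\rho_H}{1-p}\Big)Q\gtrsim-\lambda w'(1-p)+\lambda w\Big(\frac{h(p)}p+\rho_H\Big)\ge0.$$

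The comparison principle gives $Q\gtrsim0$. □

**Lemma 4.** *Suppose neighborhood 1 leads at belief $p\le\bar p$, and neighborhood $j$ has belief $q<p$. Let $a:=\rho_H/[\lambda(1-p)]$ if $\pi_0<1/2$, and $a:=0$ otherwise. Then*

$$\mathcal DD^j+\Big(\lambda p+\frac{h(q)}q+\lambda a\Big)D^j\ \ge\ \lambda(p-q)\Big[\frac{\rho_Lw}q-w'-C\varepsilon(t)\Big]-C\,\mathbb E\big[(D^j)^-\big], \tag{11}$$

*where the last term is evaluated at the end of the excursion that starts from $(t,\mathbf p^{+1})$.*

*Proof.* Write $f(x,s)$ for $f$ evaluated at $p_1=x$ and $p_j=s$, holding the date and the other beliefs fixed. Outside expectations, omitted arguments are $(p,q)$.

For a function of $s$, put

$$f^0:=f-sf',\qquad\langle f\rangle:=\frac{pq}{p-q}\int_q^p\frac{f(s)}{s^2}\,ds.$$

Then $\langle\cdot\rangle$ is an average, and $pf(q)-qf(p)=(p-q)\langle f^0\rangle$.

The expression $\Delta^j(1,s)$ involves $V(1,1)$, whose argument lies outside $R$. Assign it any value, since it cancels. Note that

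$$(\Delta^j)^0=K:=\lambda s^2(1-s)V_{jj}.$$

*Step 1: An exact equation for $D^j$.*

The operators $B^1$ and $B^j$ commute, so $B^j\Delta^1=B^1\Delta^j$. By symmetry $\Delta^1(p,1)=\Delta^j(1,p)$, and the identity reads

$$q\big[\Delta^j(1,p)-\Phi-(1-q)\Phi_j\big]=p\big[\Delta^j(1,q)-\Delta^j-(1-p)\Delta^j_1\big].$$

Substitute this into (9) for $i=j$, and subtract the result from (10). This gives

$$\mathcal DD^j+\Big(\lambda p+\frac{h(q)}q\Big)D^j=(p-q)\Big[\frac{\rho_L\Phi}{pq}-\lambda w'\Big]+\lambda\Omega, \tag{12}$$

where

$$\Omega:=(p-q)\big\langle H^0(1,s)-K(1,s)\big\rangle+\rho_H(pV_1-qV_j).$$

By Lemma 3, it remains to show that

$$\Omega\ge-aD^j-C\varepsilon(t)(p-q)-C\,\mathbb E[(D^j)^-]. \tag{13}$$

*Step 2: We have*

$$\rho_H(pV_1-qV_j)\ge(p-q)\big[\rho_HV_1+a\lambda w-a\langle K(1,s)\rangle-C\varepsilon(t)\big]-aD^j. \tag{14}$$

If $a=0$, this follows from $V_1-V_j=\int_q^p(V_{11}-V_{1j})(x,q)\,dx$.

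If $a>0$, expand $D^j=\Delta^1-\Delta^j$ to obtain

$$(1-p)(pV_1-qV_j)=(p-q)\big[w+\langle V^0(1,s)\rangle-V^0(p,q)\big]-D^j/\lambda.$$

By the definition of $\varepsilon$,

$$V^0(1,q)-V^0(p,q)=V(1,q)-V(p,q)+q\big[V_j(p,q)-V_j(1,q)\big]\gtrsim(1-p)V_1.$$

Since $\partial_sV^0=-sV_{jj}$ and $p-s\le p(1-s)$,

$$V^0(1,q)-\langle V^0(1,s)\rangle=\Big\langle\frac{p-s}{\lambda p(1-s)}K(1,s)\Big\rangle\lesssim\frac{\langle K(1,s)\rangle}\lambda.$$

These three displays give (14).

*Step 3: A bound on $H^0(1,s)$.*

Fix $s\in[q,p]$ and start an excursion from the state $(1,s)$. Let $\tau$ be its length and $b\le p$ the second-highest initial belief. An unpatrolled belief $x$ moves to $x_\tau:=\pi_0+(x-\pi_0)e^{-\alpha\tau}$, so the excursion ends at level $b_\tau$. Inside expectations, functions are evaluated at the terminal date and state.

During the excursion, minus the generator is $\mathcal L:=\mathcal I-B^1$, and $\mathcal LV=\lambda wp_1$. The operator $\mathcal G:=B^1+h(p_1)\partial_1$ commutes with $\mathcal L$, and $H=\lambda wp_1+\mathcal GV$. Hence $\mathcal LH=-\lambda w'p_1\ge0$. Differentiating these equations in the unpatrolled beliefs and applying Dynkin's formula gives, for $l\ne1$,

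$$\begin{aligned}
V_l(1,s)&=\mathbb E[e^{-\alpha\tau}V_l],&V_{jj}(1,s)&=\mathbb E[e^{-2\alpha\tau}V_{jj}],\\
H(1,s)&\ge\mathbb E[H],&H_j(1,s)&=\mathbb E[e^{-\alpha\tau}H_j].
\end{aligned} \tag{15}$$

Let $Z(s):=\Phi-se^{-\alpha\tau}\Phi_j$, evaluated at the terminal state. Then

$$H^0(1,s)\ge\mathbb E\big[Z(s)+h(b_\tau)\big(V_1-se^{-\alpha\tau}V_{1j}\big)\big]. \tag{16}$$

We claim that

$$H^0(1,s)\gtrsim(1+a)\,\mathbb EZ(s)-a\lambda w-\rho_HV_1. \tag{17}$$

If $\pi_0\ge1/2$, then $b\le\pi_0$ and $h(b_\tau)\ge0$, so (17) follows from (16).

Now let $\pi_0<1/2$. Then $s,b,b_\tau\le1/2$ and $a\lambda\le2\rho_H$. We use two lower bounds on the drift:

$$h(b_\tau)\ge-\rho_Hb\,e^{-\alpha\tau},\qquad h(b_\tau)\ge-a\lambda b_\tau(1-b_\tau).$$

The second holds because $b_\tau\le p$ whenever $h(b_\tau)<0$. At the terminal state $\Phi_j=B^1V_j$, and $V_j\ge0$ everywhere, so

$$\lambda b_\tau(1-b_\tau)V_{1j}\ge-\Phi_j-\lambda b_\tau V_j.$$

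In (16), apply the first drift bound to $V_1\ge0$ and the second to $-V_{1j}\gtrsim0$. The result is

$$H^0(1,s)\gtrsim\mathbb E\big[(1+a)Z(s)-a\Phi\big]-\tfrac{\rho_H}2\,\mathbb E[e^{-\alpha\tau}V_1]-\tfrac{\rho_H}2\,\mathbb E[e^{-\alpha\tau}V_j].$$

At the terminal state, $V_1=V_l$ for the second-ranked neighborhood $l$. By (15), each of the last two expectations therefore equals $V_l(1,s)$ for some $l\neq1$. Every such derivative is $\lesssim V_1(p,q)$, because

$$\begin{aligned}
V_j(1,s)&\lesssim V_j(1,p)=V_1(p,1)\lesssim V_1(p,q),\\
V_l(1,s)&\lesssim V_l(p_l,q)=V_1(p_l,q)\lesssim V_1(p,q)\qquad(l\ne j).
\end{aligned}$$

Lemma 3 and the monotonicity of $w$ now give (17).

Combining (14) and (17), the terms $\rho_HV_1$ and $a\lambda w$ cancel:

$$\Omega\ge(1+a)\,pq\int_q^p\frac{\mathbb EZ(s)-K(1,s)}{s^2}\,ds-aD^j-C\varepsilon(t)(p-q). \tag{18}$$

*Step 4: A bound on the integral in (18).*

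Let $m\in[q,p]$ be the highest current belief outside neighborhood 1. We use the inequalities $x_\tau\ge xe^{-\rho_H\tau}$ and $1-x_\tau\ge(1-x)e^{-\rho_L\tau}$.

First suppose $s>m$. Then $j$ is a leader at the terminal state, so $\Phi-s_\tau\Phi_j=K$ there. With $\theta:=se^{-\alpha\tau}/s_\tau\le1$,

$$Z(s)=(1-\theta)\Phi+\theta K\gtrsim\lambda se^{-\alpha\tau}s_\tau(1-s_\tau)V_{jj}\gtrsim\lambda s^2(1-s)e^{-2\alpha\tau}V_{jj}.$$

By (15), $\mathbb EZ(s)\gtrsim K(1,s)$.

Next suppose $q<m$ and $s\in[q,m]$. Then $b=m$, so the same $\tau$ serves for every such $s$. Let $\varphi(s)$ be the terminal value of $\Phi$, so that $Z=\varphi^0$. Since $0\le q_\tau/q-m_\tau/m\le C(m-q)$ and $\varphi\gtrsim0$,

$$\int_q^m\frac{Z(s)}{s^2}\,ds=\frac{\varphi(q)}q-\frac{\varphi(m)}m\ge\frac{m_\tau}m\Big[\frac{\varphi(q)}{q_\tau}-\frac{\varphi(m)}{m_\tau}\Big]-C\varepsilon(t)(m-q).$$

When $s=m$, neighborhood $j$ ends as a leader, so $\varphi(m)$ is the terminal value of $\Delta^j$. Also, the derivative of $\Delta^j/p_j$ in $p_j$ is $-\lambda(1-p_j)V_{jj}$. The bracket therefore equals

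$$\frac{D^j}{q_\tau}+\lambda\int_q^m(1-s_\tau)e^{-\alpha\tau}V_{jj}\,ds,$$

where $D^j$ is evaluated at the terminal state for $s=q$. Finally, $(m_\tau/m)(1-s_\tau)\ge(1-s)e^{-\alpha\tau}$. Taking expectations and using (15),

$$\int_q^m\frac{\mathbb EZ(s)-K(1,s)}{s^2}\,ds\ge-C\,\mathbb E[(D^j)^-]-C\varepsilon(t)(m-q).$$

Together with (18), the two cases prove (13). □

### A.4 Submodularity and Verification

**Proposition 3.** *On $R$, $V_{ii}\ge0$ and $V_{ij}\le0$ for $i\neq j$. If no belief exceeds $\bar p$, then $D^j\ge0$ for every $j$.*

*Proof.* Apply (11) in (8), with $j=k$ and $p-q=\delta$. At the end of the excursion, $j$ is within $\delta$ of the leaders. By (7), both the current and the terminal values of $D^j$ are $O(\delta^2)$. Hence $g\gtrsim0$.

By Lemma 2, each $f\in\{V_{ii},-V_{ij}\}$ then satisfies $\mathcal Df+cf\ge-C\varepsilon$ for a bounded $c$. The comparison principle gives $\varepsilon(t)\le C\int_t^T\varepsilon$, so $\varepsilon\equiv0$.

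Let $d(t)$ be the supremum of $(D^j)^-$ over all $j$, all states with no belief above $\bar p$, and all dates from $t$ on. No-detection paths stay among these states, and excursions end among them. Since $D^j=0$ once $j$ leads, (11) gives $d(t)\le C\int_t^Td$. Thus $d\equiv0$. □

Under a responsive policy, beliefs remain in $R$. By Dynkin's formula, $V(0,\mathbf p)$ exceeds the policy's payoff by

$$\mathbb E\int_0^T\Big[\Phi-\sum_iy_i\Delta^i\Big]dt.$$

When some belief exceeds $\bar p$, the policy patrols the leader and the integrand is zero. Otherwise the integrand is nonnegative, since $\Phi\ge0$ and $D^i\ge0$ for all $i$. This proves Theorem 1. □

## B Proof of Theorem 2

Here $\bar p=1/2$. We extend $V$ to an upper bound on the payoff from every state. From Appendix A we have $0\le V_i\le\kappa w$, and $\Phi\ge\lambda pw$ when the highest belief is $p$.

*Step 1: If the highest belief is $p\le1/2$ and $p_j=q\le2\pi_0$, then*

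$$D^j\ge\frac{\lambda w\,\zeta}{6+4\kappa},\qquad\zeta:=\frac{(p-q)^2}p. \tag{19}$$

The conditions on $p$ and $q$ persist along the no-detection path until $j$ leads. At that point, or at date $T$, both sides vanish.

Let $c$ be the coefficient of $D^j$ in (11), so that $c\le\lambda p+\rho_L/q-\alpha+2\rho_H$. By (1),

$$\mathcal D\zeta\le\Big(2\alpha+\frac{h(p)}p\Big)\zeta+2\lambda(1-p)(p-q).$$

Since $\zeta\le p-q$ and $\alpha\le2\rho_L/q$,

$$\mathcal D\zeta+c\zeta\le(p-q)\Big(\frac{2\rho_L}q+2\alpha+2\lambda\Big)\le(6+4\kappa)(p-q)\frac{\rho_L}q.$$

By Proposition 3, the error terms in (11) vanish. So the difference $f$ between the two sides of (19) satisfies $\mathcal Df+cf\ge0$, and (19) follows.

*Step 2: Construction of the upper bound.*

Let $\bar s:=\min\{1/2,1/\kappa\}$. Condition (3) implies

$$2\pi_0(1+2\kappa)\le\bar s,\qquad4\pi_0\kappa\le\frac1{6+4\kappa}. \tag{20}$$

Let $\psi$ be the convex $C^1$ function with $\psi=0$ on $[0,\pi_0]$, $\psi''=\kappa/\pi_0$ on $(\pi_0,2\pi_0)$, and $\psi'=\kappa$ on $[2\pi_0,1]$.

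For any sorted $\mathbf p\in[\underline p,1]^N$, form $\tilde{\mathbf p}\in S$ by keeping $p_1$ and replacing each other $p_l$ by $\min\{p_l,\bar s\}$. Define

$$\bar V(t,\mathbf p):=V(t,\tilde{\mathbf p})+w(t)\sum_{l\ge2}\psi(p_l),$$

and extend it symmetrically. Then $\bar V=V$ whenever at most one belief exceeds $\pi_0$. Moreover,

$$\mathcal I\bar V=\Phi(\tilde{\mathbf p})+\sum_{l\ge2:\ p_l>\bar s}h(\bar s)V_l(\tilde{\mathbf p})-\sum_{l\ge2}\big[w\,h(p_l)\psi'(p_l)+w'\psi(p_l)\big]\ \ge\ \Phi(\tilde{\mathbf p}).$$

The inequality holds because $h\psi'\le0$ and $V_l\le\kappa w$, while each truncated belief has $\psi'(p_l)=\kappa$ and $h(p_l)\le h(\bar s)\le0$.

*Step 3: For every $j$, $\bar\Delta^j:=\lambda wp_j+B^j\bar V\le\Phi(\tilde{\mathbf p})$.*

For $j=1$ this is an equality. Let $j\ge2$, $p=p_1$, and $q=p_j$. A detection in $j$ turns the pair of beliefs $(p,q)$ into $(1,p)$. The slope of $\bar V$ is at most $\kappa w$ in the leading belief. In any other belief it lies between $w\psi'$ and $2\kappa w$, and it equals $\kappa w$ above $\bar s$. Hence

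$$\bar\Delta^j\le\lambda qw\big[1+\kappa(1-p)+2\kappa(p-q)-(1-q)\psi'(q)\big], \tag{21}$$

and the factor $2$ can be dropped if $q\ge\bar s$. There are four cases.

- If $q\ge\bar s$, the sharper form of (21) gives $\bar\Delta^j\le\lambda qw\le\lambda pw$.
- If $2\pi_0\le q\le\bar s$, then (21) gives $\bar\Delta^j\le\lambda w[q+\kappa q(p-q)]\le\lambda pw$.
- If $q\le2\pi_0$ and $p\ge\bar s$, then (20) and (21) give $\bar\Delta^j\le2\pi_0(1+2\kappa)\lambda w\le\lambda pw$.
- If $q\le2\pi_0$ and $p\le\bar s$, no belief is truncated. Then $\bar\Delta^j\le\Delta^j+\lambda qw\,\Xi$, where $\Xi:=\psi(p)-\psi(q)-(p-q)\psi'(q)$.

The first three cases are settled by $\lambda pw\le\Phi(\tilde{\mathbf p})$. In the fourth, use $\Xi\le\kappa(p-q)^2/(2\pi_0)$ if $p\le4\pi_0$, and $\Xi\le\kappa(p-q)$ otherwise. Either way, $q\,\Xi\le4\pi_0\kappa\zeta$. By (19) and (20), $\bar\Delta^j\le\Delta^j+D^j=\Phi$.

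*Step 4: Verification.*

The function $\bar V$ is continuous, and it is $C^1$ on each of finitely many closed polyhedral cells. Steps 2 and 3 hold for the derivatives of each cell, including on its boundary. Along an absolutely continuous belief path, the derivatives of a cell give the chain rule at almost every date spent in that cell.

Dynkin's formula therefore applies to $\bar V$ under any policy. Since $\mathcal I\bar V\ge\max\{0,\bar\Delta^1,\dots,\bar\Delta^N\}$, every policy earns at most $\bar V(0,\mathbf p)$. At the given prior this equals $V(0,\mathbf p)$, the payoff of GP. □
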